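# An Elementary Proof of the Contraction Theorem for Projected Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T(x)=Ax+b$, where the entries of $A$ are bounded in absolute value by the transition probabilities of a Markov chain with a positive invariant distribution. Let $\Pi$ be the projection on a subspace in the Euclidean norm weighted by that distribution. Bertsekas and Yu gave conditions under which $\Pi T$, or a damped form of it, is a contraction. We derive their results from a single application of the arithmetic-geometric mean inequality. In the hardest case, where the chain is irreducible and the bound is strict for at least one entry, their spectral argument is replaced by the adjustment of at most $n-1$ scalars, $n$ being the number of states. The conclusion in this case is also stronger: one weighted Euclidean norm and one modulus serve for all subspaces.

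**Contents**

1. Introduction
2. The Contraction Theorem
3. Multistep Mappings
4. Further Consequences of the Proof
5. Conclusions
6. References

## 1. INTRODUCTION

Consider the fixed point equation $x=T(x)$ in $\Re^n$, where

$$T(x)=Ax+b.$$

When $n$ is large, one may replace it by the projected equation $x=\Pi T(x)$. Here $\Pi$ is the orthogonal projection on a subspace $S$ for the inner product and norm

$$\langle x,y\rangle_\xi=\sum_{i=1}^n\xi_ix_iy_i,\qquad \|x\|_\xi=\sqrt{\langle x,x\rangle_\xi},$$

and $\xi$ is a probability distribution with positive components. This approach underlies the temporal difference methods of approximate dynamic programming (DP), where $A$ is substochastic.

Bertsekas and Yu [BeY07] carried these methods over to general matrices. Their iterative algorithms, and some of their error bounds, require $\Pi T$ to be a contraction. Their main result, Props. 1-3 of [BeY07], gives sufficient conditions for this, or for a damped version of it, in the following setting. It is our standing assumption.

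> *There is a transition probability matrix $P$ such that*
> $$|a_{ij}|\le p_{ij}\quad\forall\ i,j,\qquad\qquad \sum_{i=1}^n\xi_ip_{ij}=\xi_j>0\quad\forall\ j. \tag{1.1}$$

We refer to these three propositions together as the *contraction theorem*. Later accounts are given in [BeY09] and in Section 7.3 of [Ber12].

The difficult case is Prop. 2 of [BeY07], where $P$ is irreducible and just one of the inequalities $|a_{ij}|\le p_{ij}$ is required to be strict. Then $\Pi T$ may fail to be a contraction for $\|\cdot\|_\xi$, so another norm has to be found, and $\Pi$ need not be nonexpansive in that norm. The only earlier proof known to us is that of [BeY07], which has four stages:

(1) Jensen's inequality shows that $A$ is nonexpansive for $\|\cdot\|_\xi$, as in Tsitsiklis and Van Roy [TsV97].

(2) A theorem on powers of substochastic matrices gives $A^k\to0$, so the spectral radius of $A$ is less than 1.

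(3) The norm and the projection are extended to complex vectors, and an eigenvalue of $\Pi A$ on the unit circle is shown to be an eigenvalue of $A$.

(4) The norm is supplied by the theorem that a matrix with spectral radius less than 1 is a contraction in some norm.

Our proof replaces stage (1) by a one-line inequality with free parameters, and stages (2)-(4) by a choice of those parameters. It uses no eigenvalues, complex vectors, or matrix powers, and it needs neither of the two theorems just quoted. The idea is to *estimate $\Pi A$ in one step, using the orthogonality of the projection rather than its nonexpansiveness*. This compares a weighted sum of squares of $\Pi Ax$ with a differently weighted sum of squares of $x$, and both sets of weights can be moved while $\Pi$ stays fixed. The other cases of the theorem, whose proofs were already short, correspond to constant parameters.

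The ingredients have precedents. Bounding a bilinear form with a weighted mean inequality is the idea of Schur's test [Sch11]. Free weights on the edges are used by Lu and Man [LuM14] to bound spectral radii of hypergraphs, and Ando [And73] characterizes the numerical radius by a related splitting into two quadratic forms. Passing strictness from one row to the others is familiar from irreducible diagonal dominance (Taussky [Tau49]), and diagonal dominance entered the analysis of temporal differences with Sutton [Sut88]. Hallak, Tamar, and Mannor [HTM15] obtain contraction in a reweighted norm, but there the projection is reweighted as well. Our contribution is to use these ingredients to construct a contraction norm for the given projection.

Section 2 contains the complete proof of the contraction theorem. The later sections are supplements: Section 3 treats multistep mappings, and Section 4 treats nonlinear mappings and the best modulus.

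As for notation, $|A|$ and $|x|$ denote entrywise absolute values, a prime denotes the transpose, and all sums over $i$ and $j$ run from 1 to $n$. Inequalities between vectors or matrices, including strict ones, hold entry by entry. For a vector $w>0$ we write $\|x\|_w^2=\sum_iw_ix_i^2$. A mapping $F$ is a contraction of modulus $\beta$ if $\beta<1$ and $\|F(x)-F(\bar x)\|\le\beta\|x-\bar x\|$ for all $x,\bar x$. A nonnegative matrix is irreducible if, for every nonempty proper subset $J$ of the indices, it has a positive entry $(i,j)$ with $i\notin J$ and $j\in J$.

## 2. THE CONTRACTION THEOREM

Parts (a) and (b) below are Prop. 1 of [BeY07]. Part (c) is a stronger form of its Prop. 2, which asserts contraction in some unspecified norm. Part (d) is its Prop. 3.

**Proposition 1:** Let Eq. (1.1) hold, and let $S$ be any subspace of $\Re^n$.

(a) If $|A|\le\alpha P$ for some $\alpha\in(0,1)$, then $T$ and $\Pi T$ are contractions of modulus $\alpha$ for $\|\cdot\|_\xi$.

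(b) If some row $k$ satisfies $|a_{kj}|<p_{kj}$ for all $j$, then $T$ and $\Pi T$ are contractions for $\|\cdot\|_\xi$.

(c) If $P$ is irreducible and some row $k$ satisfies $\sum_j|a_{kj}|<1$, then $T$ and $\Pi T$ are contractions for a norm $\|\cdot\|_w$. The vector $w>0$ and the modulus do not depend on $S$.

(d) If $I-\Pi A$ is invertible, then $\Pi\big((1-\gamma)I+\gamma T\big)$ is a contraction for $\|\cdot\|_\xi$ for every $\gamma\in(0,1)$.

**Proof:** The mappings are affine, so it suffices to bound their linear parts. The claims about $T$ are the case $S=\Re^n$.

Let $x\in\Re^n$ and $y=\Pi Ax$. Since $y$ is orthogonal to $Ax-y$, we have, for any scalars $t_{ij}>0$,

$$2\sum_i\xi_iy_i^2=2\sum_{i,j}\xi_ia_{ij}y_ix_j\le\sum_{i,j}\xi_i|a_{ij}|\left(t_{ij}y_i^2+\frac{x_j^2}{t_{ij}}\right). \tag{2.1}$$

Collecting terms gives

$$\sum_iw_iy_i^2\le\sum_jv_jx_j^2,\qquad\text{where}\quad w_i=\xi_i\Big(2-\sum_j|a_{ij}|t_{ij}\Big),\quad v_j=\sum_i\frac{\xi_i|a_{ij}|}{t_{ij}}. \tag{2.2}$$

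When all $t_{ij}=1$, Eq. (1.1) yields $v\le\xi\le w$, and in particular

$$\|\Pi Ax\|_\xi\le\|x\|_\xi. \tag{2.3}$$

(a) Take all $t_{ij}=1/\alpha$. Then $w\ge\xi$ and $v\le\alpha^2\xi$, so $\|y\|_\xi\le\alpha\|x\|_\xi$.

(b) Take all $t_{ij}=1$. Row $k$ makes $v<\xi\le w$, which gives the modulus $\max_j\sqrt{v_j/\xi_j}<1$.

(c) Start with all $t_{ij}=1$, so that $v\le\xi\le w$. Call an index $i$ *strict* if $v_i<w_i$. Every row in which $|A|$ differs from $P$ has $w_i>\xi_i$, so its index is strict. In particular, $k$ is strict.

If some index is not strict, irreducibility gives a pair $(i,j)$ with $p_{ij}>0$, $i$ not strict, and $j$ strict. Row $i$ of $|A|$ then agrees with row $i$ of $P$, so $a_{ij}\ne0$. Now decrease $t_{ij}$. *This increases $w_i$ and $v_j$, and changes no other component of $v$ or $w$.* If the decrease is small enough, $j$ remains strict and $i$ becomes strict.

The step preserves $v\le w$ and enlarges the set of strict indices, so it can be repeated. After at most $n-1$ steps we have $0\le v<w$, and Eq. (2.2) gives

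$$\|y\|_w\le\beta\|x\|_w,\qquad \beta=\max_j\sqrt{v_j/w_j}<1.$$

The subspace $S$ played no part in the construction of $v$ and $w$.

(d) By invertibility, there is a constant $\delta>0$ such that $\|x-y\|_\xi\ge\delta\|x\|_\xi$ for all $x$. The linear part of the damped mapping sends $x$ to the projection of $(1-\gamma)x+\gamma y$. Expanding the squares gives the standard identity

$$\|(1-\gamma)x+\gamma y\|_\xi^2=(1-\gamma)\|x\|_\xi^2+\gamma\|y\|_\xi^2-\gamma(1-\gamma)\|x-y\|_\xi^2. \tag{2.4}$$

By Eq. (2.3), the right side is at most $\big(1-\gamma(1-\gamma)\delta^2\big)\|x\|_\xi^2$. Projection does not increase the norm, so the result follows. **Q.E.D.**

The proof of part (d) is a quantitative form of the convexity argument in [BeY07]. Note that parts (a)-(c) do not assume that $I-\Pi A$ is invertible; they imply it.

We illustrate part (c) with the three-state case of an example that is used in [BeY07] to show that a change of norm may be necessary.

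**Example 1: (A Cycle With One Leak)**

Let $a_{12}=a_{23}=1$, $a_{31}=1/2$, and $p_{12}=p_{23}=p_{31}=1$, all other entries being 0. Then $\xi$ is uniform. Since $A$ maps $(0,1,1)'$ to $(1,1,0)'$, it is not a contraction for $\|\cdot\|_\xi$. With all $t_{ij}=1$ we have

$$3v=(1/2,\ 1,\ 1)',\qquad 3w=(1,\ 1,\ 3/2)',$$

so only index 2 is not strict. Lowering $t_{23}$ to $4/5$ gives

$$3v=(1/2,\ 1,\ 5/4)',\qquad 3w=(1,\ 6/5,\ 3/2)'.$$

Hence, for every subspace of $\Re^3$, $\Pi T$ is a contraction of modulus $\sqrt{5/6}$ for $\|\cdot\|_w$.

## 3. MULTISTEP MAPPINGS

Temporal difference methods also use the mappings

$$T^{(\lambda)}=(1-\lambda)\sum_{l=0}^\infty\lambda^lT^{l+1},\qquad\lambda\in(0,1),$$

whose linear parts are $A^{(\lambda)}=(1-\lambda)\sum_{l=0}^\infty\lambda^lA^{l+1}$. These series converge because $A$ is nonexpansive, by Eq. (2.3) with $S=\Re^n$.

Proposition 4(b) of [BeY07] shows that $\Pi A^{(\lambda)}$ has spectral radius less than 1 when Eq. (1.1) holds and $I-A$ is invertible. Here too eigenvalues can be avoided, and the conclusion improves to contraction for $\|\cdot\|_\xi$ itself. We use the implicit equation for $A^{(\lambda)}x$ that underlies $\lambda$-policy iteration (see [BeI96], and [Ber16], Prop. 2.5).

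**Proposition 2:** Let Eq. (1.1) hold, let $I-A$ be invertible, and let $\delta>0$ be such that $\|(I-A)z\|_\xi\ge\delta\|z\|_\xi$ for all $z$. Then for every $\lambda\in(0,1)$, $T^{(\lambda)}$ and $\Pi T^{(\lambda)}$ are contractions for $\|\cdot\|_\xi$ of modulus

$$\frac{1-\lambda}{\sqrt{(1-\lambda)^2+\lambda\delta^2}}.$$

**Proof:** Let $y=A^{(\lambda)}x$ and $z=(1-\lambda)x+\lambda y$. Separating the first term of the series shows that $y=Az$, so $\|y\|_\xi\le\|z\|_\xi$. Expanding $\|z\|_\xi^2$ by Eq. (2.4), rearranging, and dividing by $1-\lambda$, we get

$$\|y\|_\xi^2+\lambda\|x-y\|_\xi^2\le\|x\|_\xi^2.$$

Also $(1-\lambda)(x-y)=z-y=(I-A)z$, so

$$(1-\lambda)\|x-y\|_\xi\ge\delta\|z\|_\xi\ge\delta\|y\|_\xi.$$

The two displayed inequalities give the modulus for $T^{(\lambda)}$. It also holds for $\Pi T^{(\lambda)}$ because $\Pi$ is nonexpansive. **Q.E.D.**

## 4. FURTHER CONSEQUENCES OF THE PROOF

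**Nonlinear Mappings and Convex Constraints**

Equation (2.1) makes little use of linearity, and its first equality may be weakened to an inequality. This allows both nonlinear mappings and projection on convex sets, the latter being the setting of [Ber11].

**Proposition 3:** Let Eq. (1.1) hold, and let $F:\Re^n\to\Re^n$ satisfy

$$|F(x)-F(\bar x)|\le|A|\,|x-\bar x|,\qquad\forall\ x,\bar x\in\Re^n. \tag{4.1}$$

Let $\Pi_C$ be the projection, for $\|\cdot\|_\xi$, on a nonempty closed convex set $C$. Then parts (a)-(c) of Prop. 1 hold with $F$ and $\Pi_CF$ in place of $T$ and $\Pi T$, with the norms and moduli constructed in its proof.

**Proof:** The projection of a vector $u$ satisfies $\langle u-\Pi_Cu,\ c-\Pi_Cu\rangle_\xi\le0$ for all $c\in C$. Apply this with $u=F(x)$ and $c=\Pi_CF(\bar x)$, apply it again with $x$ and $\bar x$ interchanged, and add. For $y=\Pi_CF(x)-\Pi_CF(\bar x)$, the result is

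$$\|y\|_\xi^2\le\big\langle y,\ F(x)-F(\bar x)\big\rangle_\xi\le\sum_{i,j}\xi_i|a_{ij}|\,|y_i|\,|x_j-\bar x_j|.$$

Thus Eq. (2.2) holds with $x-\bar x$ in place of $x$, and the same choices of $t_{ij}$ apply. The claims about $F$ are the case $C=\Re^n$. **Q.E.D.**

**Example 2: (Undiscounted Optimal Stopping)**

Let $F(x)=Af(x)+b$, where $f(x)$ has components $\min\{c_i,x_i\}$ and $c_i$ is the cost of stopping at state $i$. Assume that $0\le A\le P$, that $P$ is irreducible with invariant distribution $\xi$, and that some row sum of $A$ is less than 1. For this problem, Example 6 of [BeY07] obtains contraction of the damped mapping $\Pi\big((1-\gamma)I+\gamma F\big)$. Since $F$ satisfies Eq. (4.1), Prop. 3 shows that $\Pi F$ itself is a contraction for $\|\cdot\|_w$. The iteration $x\mapsto\Pi F(x)$ therefore converges geometrically without damping.

**The Best Modulus**

The parameters in the proof of Prop. 1(c) were chosen for ease of argument, and the resulting modulus may be close to 1. When $A$ is nonnegative and irreducible, another choice yields the best modulus that is valid for all subspaces. Only for this refinement do we use the Perron-Frobenius theorem, in the following form: a nonzero irreducible nonnegative matrix has a positive eigenvalue with an eigenvector whose components are all positive ([HoJ85], Section 8.4).

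**Proposition 4:** Let Eq. (1.1) hold, and let $|A|$ be nonzero, irreducible, and different from $P$. Let $\rho>0$ and $u>0$ satisfy $Hu=\rho u$, where $H$ is the irreducible matrix with entries

$$h_{ij}=\frac{\xi_i|a_{ij}|+\xi_j|a_{ji}|}{2\xi_i}.$$

Then $\rho<1$, and there is a vector $w>0$ such that $\Pi T$ is a contraction of modulus $\rho$ for $\|\cdot\|_w$, for every subspace $S$. If $A\ge0$ and $S$ is the line spanned by $u$, no norm gives a smaller modulus.

**Proof:** Take $t_{ij}=u_j/(\rho u_i)$ in Eq. (2.2). The equation $Hu=\rho u$ gives

$$w_i=\frac1{\rho u_i}\sum_j\xi_j|a_{ji}|u_j,\qquad v_i=\rho^2w_i.$$

Since $|A|$ has no zero column, $w>0$, and Eq. (2.2) becomes $\|\Pi Ax\|_w\le\rho\|x\|_w$.

Next, $\langle u,|A|u\rangle_\xi=\langle u,Hu\rangle_\xi=\rho\|u\|_\xi^2$. Hence $\Pi|A|u=\rho u$ when $S$ is spanned by $u$. This proves the last assertion. It also shows that $\rho<1$, because $\Pi|A|$ is a contraction by Prop. 1(c). **Q.E.D.**

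The scalar $\rho$ is the numerical radius of $|A|$ for the inner product $\langle\cdot,\cdot\rangle_\xi$; see Goldberg, Tadmor, and Zwas [GTZ75].

## 5. CONCLUSIONS

All cases of the contraction theorem of Bertsekas and Yu follow from inequality (2.2). The irreducible case needs only one further observation: lowering a single parameter passes strictness from an index to its neighbor. The resulting norm is determined by $|A|$ and the chain, so it remains valid when the subspace is changed, when convex constraints are imposed, and when $T$ is replaced by a nonlinear mapping satisfying Eq. (4.1). The weights $w$ appear only in the analysis. The algorithms still project with $\xi$ and never need to compute them.

## 6. REFERENCES

[And73] Ando, T., 1973. "Structure of Operators with Numerical Radius One," Acta Sci. Math. (Szeged), Vol. 34, pp. 11-15.

[BeI96] Bertsekas, D. P., and Ioffe, S., 1996. "Temporal Differences-Based Policy Iteration and Applications in Neuro-Dynamic Programming," Report LIDS-P-2349, MIT.

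[BeY07] Bertsekas, D. P., and Yu, H., 2007. "Solution of Large Systems of Equations Using Approximate Dynamic Programming Methods," Report LIDS-2754, MIT (revised November 2007).

[BeY09] Bertsekas, D. P., and Yu, H., 2009. "Projected Equation Methods for Approximate Solution of Large Linear Systems," J. of Computational and Applied Mathematics, Vol. 227, pp. 27-50.

[Ber11] Bertsekas, D. P., 2011. "Temporal Difference Methods for General Projected Equations," IEEE Transactions on Automatic Control, Vol. 56, pp. 2128-2139.

[Ber12] Bertsekas, D. P., 2012. Dynamic Programming and Optimal Control, Vol. II, 4th Edition, Athena Scientific, Belmont, MA.

[Ber16] Bertsekas, D. P., 2016. "Proximal Algorithms and Temporal Differences for Large Linear Systems: Extrapolation, Approximation, and Simulation," arXiv:1610.05427.

[GTZ75] Goldberg, M., Tadmor, E., and Zwas, G., 1975. "Numerical Radius of Positive Matrices," Linear Algebra and its Applications, Vol. 12, pp. 209-214.

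[HTM15] Hallak, A., Tamar, A., and Mannor, S., 2015. "Emphatic TD Bellman Operator is a Contraction," arXiv:1508.03411.

[HoJ85] Horn, R. A., and Johnson, C. R., 1985. Matrix Analysis, Cambridge University Press, Cambridge.

[LuM14] Lu, L., and Man, S., 2014. "Connected Hypergraphs with Small Spectral Radius," arXiv:1402.5402.

[Sch11] Schur, I., 1911. "Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen," J. Reine Angew. Math., Vol. 140, pp. 1-28.

[Sut88] Sutton, R. S., 1988. "Learning to Predict by the Methods of Temporal Differences," Machine Learning, Vol. 3, pp. 9-44.

[Tau49] Taussky, O., 1949. "A Recurring Theorem on Determinants," American Mathematical Monthly, Vol. 56, pp. 672-676.

[TsV97] Tsitsiklis, J. N., and Van Roy, B., 1997. "An Analysis of Temporal-Difference Learning with Function Approximation," IEEE Transactions on Automatic Control, Vol. 42, pp. 674-690.
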